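# A SHORT PROOF OF THE HALL–RAU THEOREM ON TRACKING A FAULT LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Rau proposed a sequential estimator of a fault line in a response surface. Their theorem asserts that, with bandwidth $h$, it stays within $O(h^2)$ of the line and terminates after $O(h^{-2})$ steps. We give a short proof of the first assertion, using a law of large numbers on small rectangles and one drift inequality. The setting is theirs: a curve of bounded curvature, a nonvanishing jump between smooth sides, errors with an exponential moment, an accurate start, and a shrinking search arc that lets the direction turn. A lattice design of intensity $\nu$ needs $\nu h^4\to\infty$. A Poisson design needs $\nu h^3/\log\nu\to\infty$, which is weaker than the original condition. The second assertion is false as printed, since the algorithm can oscillate for ever between two points. We prove it once the algorithm is barred from returning to the point it has just left. For the unaltered algorithm we bound the number of steps by a constant multiple of $h^{-2}$ plus the number of such returns.

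*Key words and phrases.* Boundary estimation, drift inequality, edge detection, least squares, tracking.

## 1. Introduction

A jump curve in a bivariate regression can be estimated by searching the whole design region, or by following the curve from one of its points. The second approach was developed by Hall and Rau (2000), whose algorithm moves between neighboring vertices of a fine grid under the guidance of local least squares. Later work includes estimators defined as ridges of a local likelihood surface [Hall, Peng and Rau (2001), Hall and Rau (2002), Rau (2003)], and methods for curves with corners or junctions [Cheng and Hall (2006), Hall, Qiu and Rau (2008)]. For minimax theory see Korostelev and Tsybakov (1993). We know of no proof of the theorem of Hall and Rau (2000) other than their own.

That proof splits the least-squares criterion into five terms and uses a series of exponential bounds to show that it behaves like a kernel-weighted area. It concludes from four geometric properties of the minimizer of this area, whose derivations are omitted.

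The reduction to an area is Hall and Rau's idea, and we keep it. The proof is simplified in two places. First, probability is used only once, for counts and error sums in fixed rectangles. Every sum that we need is then a Riemann sum, for either type of design and however fine the grid of directions. Second, we never locate the minimizer. We exhibit one admissible move that reduces the area whenever the area is large, and this controls position and slope together.

The ingredients are familiar. Rectangles of size $h\times h^2$ are the usual scale for curved edges [e.g., Candès and Donoho (2004)]. Comparing a minimizer with one competitor is the "basic inequality" of least squares [van de Geer (2000)]. The drift argument is a deterministic version of that of Foster (1953). Apart from elementary calculus, the only result we quote is Chernoff's bound.

One part of the theorem needs correction. The algorithm may step at right angles to its direction of travel, and we show that it can do so back and forth indefinitely. The claim about termination therefore cannot be proved in its printed form. Forbidding an immediate return is enough to restore it. The claim about accuracy needs no such change.

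Section 2 defines the algorithm, Section 3 states the results, and Section 4 contains the proofs.

## 2. Methodology

The data are $Z_i=f(X_i)+\varepsilon_i$, where the design points $X_i$ lie in the plane and $f$ jumps across a curve $\mathscr C$. Let $K$ be a kernel and $h$ a bandwidth. Fix $B_1,B_2>0$ and put
$$\delta=B_1h^2,\qquad \beta=2\pi h/B_2 .$$
Positions are taken from a square grid $\mathscr G$ of edge $\delta$. Directions are taken from a set $\mathscr G'$ of at least $B_2/h$ equally spaced unit vectors, so their spacing is at most $\beta$.

The *state* of the algorithm is a pair $(p,\omega)\in\mathscr G\times\mathscr G'$. A *candidate* for the next state is a pair $(q,\theta)$ such that:

- $q=p+\delta e$, where $e$ is one of the eight nonzero vectors in $\{-1,0,1\}^2$ and $e\cdot\omega\ge0$;
- $\theta\in\mathscr G'$ makes an angle of at most $\rho$ with $\omega$.

Let $\ell$ be the line through $q$ with direction $\theta$, and put $K_i=K(\|X_i-p\|/h)$. The algorithm moves to a candidate that minimizes
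$$S(\ell)=\min_{a,b}\Big\{\sum_{X_i\text{ left of }\ell}K_i(Z_i-a)^2+\sum_{X_i\text{ right of }\ell}K_i(Z_i-b)^2\Big\}.\tag{2.1}$$
Ties are broken arbitrarily, and points on $\ell$ may be allotted to either side. We call the disc of radius $h$ about $p$ the *window*.

Hall and Rau take the search arc to have width $O(h^\epsilon)$. Some lower bound is implicit, for if the spacing of $\mathscr G'$ is $\beta$ and $\rho<\beta$, the direction can never change. We assume only that $\beta\le\rho\to0$.

Starting from $(p_0,\omega_0)=(\widehat Q,\hat\theta)$, the algorithm produces states $(p_n,\omega_n)$. The estimator $\widehat{\mathscr C}$ is the polygon through $p_0,p_1,\dots$. A step with $p_{n+1}=p_{n-1}$ is a *reversal*. The *original* algorithm is the one just described. The *nonreversing* algorithm differs from it only by discarding candidates that would be reversals.

## 3. Theoretical properties

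The curve $\mathscr C$ lies in a compact rectangle $\mathscr R$. It runs from a point $Q_L$ on the left side to a point $Q_R$ on the right side, and meets those sides nowhere else. Let $Q$ be its first point at distance $h$ from the left side. The algorithm stops on coming within $h$ of the right side. Limits are taken as $\nu\to\infty$ through the integers, under the following conditions.

- $(\mathrm C_{\rm rs})$ The curve $\mathscr C$ is simple, and its arc-length parametrization $P(t)$, $0\le t\le l$, has two bounded derivatives. In a neighborhood of $\mathscr C$, with the fault line continued slightly past its ends, $f$ is bounded and has bounded first derivatives on each side. The one-sided limits satisfy $\inf_{\mathscr C}|f_L-f_R|>0$.
- $(\mathrm C_{\rm err})$ Given the design, the errors are independent with a fixed common distribution. It has mean zero and a moment generating function that is finite near the origin.
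- $(\mathrm C_{\rm ker})$ $K$ is Lipschitz on $[0,\infty)$, positive on $[0,1)$ and zero elsewhere.
- $(\mathrm C_{\rm pp})$ The design is a homogeneous Poisson process, or a regular triangular, square or hexagonal lattice, with $\nu$ points per unit area.
- $(\mathrm C_{\rm bw})$ $h\to0$, with $\nu h^3/\log\nu\to\infty$ in the Poisson case and $\nu h^4\to\infty$ in the lattice case.

**THEOREM.** *Assume these five conditions and $\beta\le\rho\to0$. Let $\widehat Q$ be within $C_1h^2$ of $Q$, and $\hat\theta$ within $C_2h$ of the unit tangent at $Q$. Then there are constants $C_3,C_4$ such that, with probability 1 for all large $\nu$, both the original and the nonreversing algorithm have the following properties.*

(i) *Every point of $\widehat{\mathscr C}$ is within $C_3h^2$ of $\mathscr C$. Each $\omega_n$ is within $C_3h$ of the unit tangent at the point of $\mathscr C$ nearest to $p_n$.*

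(ii) *If $n$ steps have been taken and $r$ of them were reversals, then $n\le C_4(h^{-2}+r)$.*

*In particular, the nonreversing algorithm terminates after $O(h^{-2})$ steps.*

**COROLLARY.** *Under the conditions of the theorem, a suitable choice of $h$ gives any almost sure uniform rate slower than $(\nu^{-1}\log\nu)^{2/3}$ for Poisson designs, or slower than $\nu^{-1/2}$ for lattices.*

To see this, take $h^2$ equal to the desired rate. The next result shows that the term $r$ in (ii) cannot be dropped.

**PROPOSITION.** *There is a lattice example satisfying all the conditions of the theorem in which, for all large $\nu$, the original algorithm alternates for ever between two vertices. The minimizer of (2.1) is unique at every step.*

**REMARK 3.1** (Comparison with the original statement). Part (i) contains the first assertion of Hall and Rau's theorem. They require $\nu h^3/(\log\nu)^2\to\infty$ in the Poisson case, so their corollary has $(\log\nu)^{4/3}$ where ours has $(\log\nu)^{2/3}$. Part (ii) is the corrected form of their second assertion.

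**REMARK 3.2** (Termination of the original algorithm). Suppose $\mathscr G'$ has $O(h^{-1})$ elements and ties are broken by a fixed rule. By (i), only $O(h^{-2})$ states can occur, and a repeated state produces a cycle. So in this case the original algorithm terminates within $O(h^{-2})$ steps whenever it terminates at all.

**REMARK 3.3** (The edges of $\mathscr R$). Windows can protrude from $\mathscr R$, so something must be assumed about $f$ outside it. Hall and Rau state their derivative bounds inside $\mathscr R$. However, their model makes $\mathscr C$ part of a fault line in an otherwise smooth surface, and their proof uses the bounds on discs that protrude. We have made this explicit in $(\mathrm C_{\rm rs})$. If $\mathscr C$ avoids the top and bottom of $\mathscr R$ and is not tangent to the left side, then boundedness of $f$ suffices outside $\mathscr R$; see the end of Section 4.2.

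## 4. Proof of the theorem

### 4.1. Outline of the proof

Measure length in units of $h$ along the curve and $h^2$ across it. The curve becomes a bounded function, the design has intensity $\lambda=\nu h^3$, and a step can change the height and slope of the fitted line by fixed amounts.

Since $\lambda/\log\nu\to\infty$, sums over the data behave like integrals (Lemma 1). Least squares therefore nearly minimizes the weighted area $A$ between line and curve (Lemma 2). If $A$ is large, a step towards the curve combined with a turn towards the tangent reduces it (Lemma 3). Hence $A$ stays bounded, which is (i). Part (ii) follows because only boundedly many sideways steps fit across a strip of width $O(h^2)$.

### 4.2. Details of the proof

All $O$ and $o$ terms are uniform in the state, and $\nu$ is large. Note that $\lambda/\log\nu\to\infty$ for both types of design.

*Coordinates.* For a vertex $p$ within $h$ of $\mathscr C$, let $P(t)$, $t=t(p)$, be a nearest point of the continued curve. Let $\tau=\tau(t)$ and $\tau^\perp$ be the unit tangent and left normal there. Give the point
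$$P(t)+hu\,\tau+h^2v\,\tau^\perp\tag{4.1}$$
the coordinates $(u,v)$. Then $p=(0,d)$, say, with $d=d(p)$. The kernel weight becomes
$$w(u,v)=K\big[\{u^2+h^2(v-d)^2\}^{1/2}\big],$$
which is uniformly Lipschitz and vanishes unless $|u|<1$ and $|v|<2/h$.

The curve is simple and has bounded curvature. So near $P(t)$ it is a graph $v=\gamma(u)$, with its left side above, where $|\gamma|$ and $|\gamma'|$ are at most a constant $M$ on $[-2,2]$.

A line at angle $\phi$ to $\tau$ is the graph of $\ell(u)=\alpha+su$, where $s=h^{-1}\tan\phi$. Put
$$\|\ell\|=1+|\alpha|+|s|,\qquad A(\ell)=\int_{-1}^1K(|u|)\,|\ell(u)-\gamma(u)|\,du .$$
The integral $\int K(|u|)|\alpha+su|\,du$ is a norm in $(\alpha,s)$, and $|\gamma|\le M$. Hence, for a constant $C$,
$$C^{-1}\|\ell\|\le1+A(\ell)\le C\|\ell\|.\tag{4.2}$$

Suppose vertices $p$ and $q$ are within $O(h^2)$ of $\mathscr C$ and of each other. Since $P$ is bi-Lipschitz, $t(q)-t(p)=O(h^2)$. Taylor expansion then gives
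$$t(q)-t(p)=(q-p)\cdot\tau+O(h^4),\qquad d(q)-d(p)=h^{-2}(q-p)\cdot\tau^\perp+O(h^2).\tag{4.3}$$
The frames at $p$ and $q$ differ by a shift of $O(h^2)$ along the curve and a rotation of $O(h^2)$. By (4.1), bounded coordinates $(u,v)$ change by $O(h)$. So *if $\|\ell\|=O(1)$, changing from one frame to the other alters $A(\ell)$ by $O(h)$.*

*Sums and integrals.* Let $g_1\le g_2$ be functions on $[-1,1]$ whose absolute values and Lipschitz constants are at most $H$, where $H\ge1$. A *band of size $H$* is the region strictly between their graphs, together with any part of the graphs themselves.

**LEMMA 1.** *With probability 1, uniformly in $p$, in $H\ge1$ and in bands $E$ of size $H$,*
$$\sum_{X_i\in E}K_i=\lambda\Big\{\iint_Ew\,du\,dv+o(H)\Big\},\qquad \sum_{X_i\in E}K_i\varepsilon_i=o(\lambda H).\tag{4.4}$$

*Proof.* Fix $\eta\in\{1,\frac12,\frac13,\dots\}$ and tile the $(u,v)$ plane by squares of side $\eta$. Only squares meeting the window matter. Over all $p$ there are $O(h^{-4})=O(\nu^2)$ of these. We claim that, with probability 1 for large $\nu$, the $N$ design points in each of them satisfy
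$$|N-\lambda\eta^2|\le\lambda\eta^3,\qquad \Big|\sum\varepsilon_i\Big|\le\eta N,\qquad \sum|\varepsilon_i|\le(1+\mathbb E|\varepsilon_1|)N.\tag{4.5}$$

We use Chernoff's (1952) bound. A Poisson variable with mean $m$ differs from $m$ by more than $\eta m$ with probability at most $2e^{-cm}$. An average of $N$ independent copies of a variable whose moment generating function is finite near zero differs from its mean by more than $\eta$ with probability at most $2e^{-cN}$. Here $c>0$ does not depend on $m$ or $N$.

For a lattice the first part of (4.5) is deterministic, because each square is an $\eta h\times\eta h^2$ rectangle in the original plane and the lattice spacing is $o(h^2)$. For a Poisson design it is the first Chernoff bound. Conditionally on the design, the other two parts follow from the second bound. Thus (4.5) fails for a given square with probability $O(e^{-c'\lambda})$, where $c'>0$. Since $\lambda/\log\nu\to\infty$, the Borel–Cantelli lemma proves the claim, simultaneously for all our $\eta$.

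The two graphs bounding $E$ meet $O(H/\eta)$ squares, of total area $O(H\eta)$. By (4.5), these contribute $O(\lambda H\eta)$ to both sums and to $\lambda\iint_E w$. Any other square meeting $E$ lies inside $E$. Such squares have total area $O(H)$, and $w$ varies by $O(\eta)$ on each. So by (4.5) they too contribute errors of $O(\lambda H\eta)$. The implied constants do not depend on $\eta$, which is arbitrarily small. ∎

The rest of the argument is deterministic, and takes place on the event of Lemma 1.

*One step.* For a state $(p,\omega)$, let $\ell_0(u)=d+su$ be the line through $p$ with direction $\omega$. Call the state *$L$-regular* if $0\le t(p)\le l$, $\omega\cdot\tau>0$ and $\|\ell_0\|\le L$. For fixed $L$, every candidate line at such a state has $\|\ell\|=O(1+\rho/h)=o(1/h)$.

**LEMMA 2.** *Fix $L$. If two candidates at an $L$-regular state satisfy $S(\ell_1)\le S(\ell_2)$, then*
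$$A(\ell_1)\le A(\ell_2)+o(\|\ell_1\|+\|\ell_2\|).$$

*Proof.* Let $a$ and $b$ be the values of $f_L$ and $f_R$ at $P(t)$. In the window, $f=a+O(h)$ above $\gamma$ and $f=b+O(h)$ below it. Points on $\gamma$ have total weight $o(\lambda)$, by (4.4), so the bounded values of $f$ there affect the sums below by only $o(\lambda)$.

The levels attaining $S(\ell_1)$ are the weighted means $\hat a$ and $\hat b$ of the $Z_i$ above and below $\ell_1$. Apply (4.4) to the band between $\ell_1$ and $v=2/h$. Its weight is at least a positive multiple of $\lambda/h$, and its weighted error sum is $o(\lambda/h)$. The points between $\ell_1$ and $\gamma$ have weight $O(\lambda\|\ell_1\|)=o(\lambda/h)$. Hence $\hat a=a+o(1)$, and likewise $\hat b=b+o(1)$.

Let $R(g)$ be the weighted sum of squares obtained by fitting $\hat a$ above the graph of $g$ and $\hat b$ below it. Then
$$R(\ell_1)=S(\ell_1)\le S(\ell_2)\le R(\ell_2).$$
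For $\ell=\ell_1$ or $\ell_2$, only points between $\ell$ and $\gamma$ contribute to $R(\ell)-R(\gamma)$. They lie in two bands of size $O(\|\ell\|)$, one above $\gamma$ and one below. Such a point contributes
$$\pm K_i(\hat a-\hat b)(2Z_i-\hat a-\hat b)=K_i\{(a-b)^2+o(1)\pm2(\hat a-\hat b)\varepsilon_i\},$$
with the plus sign in the upper band. On both bands $w=K(|u|)+o(1)$, because $h\|\ell\|\to0$. So (4.4) gives
$$R(\ell)-R(\gamma)=\lambda\{(a-b)^2A(\ell)+o(\|\ell\|)\}.\tag{4.6}$$
The lemma follows, since $|a-b|$ is bounded away from zero. ∎

**LEMMA 3.** *There are positive constants $c_0,C_0,A_0$, independent of $L$, with the following property. For each $L$ and all large $\nu$, every $L$-regular state reached by either algorithm has a candidate $\ell_*$, which is not a reversal, such that*
$$A(\ell_*)\le A(\ell_0)+C_0,\qquad\text{and}\qquad A(\ell_*)\le A(\ell_0)-c_0\ \text{ if }A(\ell_0)\ge A_0 .$$

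*Proof.* The eight moves are $45^\circ$ apart. So on each side of $\tau$ there is a move whose angle with $\tau$ is between $20^\circ$ and $70^\circ$. Take the one on the side facing the curve, or either one if $d=0$. It is admissible because $\omega=\tau+O(h)$. It is not a reversal, because the preceding move, if any, made an angle of at most $90^\circ+\rho$ with $\omega$.

Turn $\omega$ towards $\tau$, or either way if $s=0$, through the largest multiple of the spacing of $\mathscr G'$ not exceeding $\beta$. This angle lies in $(\beta/2,\beta]$, so the turn is admissible. The resulting line is $\ell_*(u)=\ell_0(u)-(\xi_0+\xi_1u)$, where
$$\xi_0d\ge0,\qquad \xi_1s\ge0,\qquad B_1/3\le|\xi_0|\le2B_1,\qquad 3/B_2\le|\xi_1|\le7/B_2 .$$
Reflecting $u$ and $v$ if necessary, we may assume that $d,s\ge0$ and $\xi_0,\xi_1>0$.

Put $\Delta=|\ell_*-\gamma|-|\ell_0-\gamma|$. Then $|\Delta(u)|\le|\xi_0+\xi_1u|\le\xi_0+\xi_1$, which gives the first inequality.

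For the second, put $u_0=(M+\xi_0+\xi_1)/(d+s)$. If $u_0\le u\le1$, then
$$\ell_*(u)\ge(d+s)u-\xi_0-\xi_1\ge M\ge\gamma(u),$$
so $\Delta(u)=-(\xi_0+\xi_1u)$. Pairing $u$ with $-u$,
$$\Delta(u)+\Delta(-u)\le-(\xi_0+\xi_1u)+|\xi_0-\xi_1u|\le-2u\min(\xi_0,\xi_1).$$
Therefore
$$A(\ell_*)-A(\ell_0)\le-2\min(\xi_0,\xi_1)\int_0^1uK(u)\,du+O(u_0).$$
By (4.2), $u_0$ is as small as we please once $A(\ell_0)$ exceeds a sufficiently large constant $A_0$. ∎

*Staying near the curve.* Write $t_n=t(p_n)$, and let $V_n$ be the value of $A(\ell_0)$ at the state $(p_n,\omega_n)$. The starting conditions give $V_0=O(1)$, $\omega_0\cdot\tau>0$ and $t_0\ge h-O(h^2)$. Choose a constant $V^*$ exceeding both $V_0$ and $A_0+C_0+1$. By (4.2) there is a constant $L$ such that $A(\ell)\le V^*$ implies $\|\ell\|\le L$.

Suppose $V_n\le V^*$ and the $n$th state is $L$-regular, and let $\ell_1$ be the line chosen there. As $\|\ell_*\|=O(1)$, Lemma 2 gives $A(\ell_1)\le A(\ell_*)+o(\|\ell_1\|)$. By (4.2) this forces $\|\ell_1\|=O(1)$, so the new direction again points forward along the curve. Changing to the frame at $p_{n+1}$,
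$$V_{n+1}=A(\ell_1)+O(h)\le A(\ell_*)+o(1).$$
By Lemma 3, the right side is at most $V_n-c_0+o(1)$ if $V_n\ge A_0$, and at most $A_0+C_0+o(1)$ otherwise. In both cases $V_{n+1}\le V^*$. By induction,
$$|d(p_n)|\le L,\qquad \omega_n=\tau(t_n)+O(h),\tag{4.7}$$
up to and including the first time, if there is one, that $t_n$ leaves $[0,l]$.

*Advancing along the curve.* Consider steps up to that time. By (4.7), each move $e$ has $e\cdot\tau\ge-O(h)$. Call a step *lateral* if $e$ makes an angle of less than $20^\circ$ with the normal line, and *forward* otherwise. A forward step makes an angle of at most $70^\circ$ with $\tau$. By (4.3) it increases $t$ by at least $\delta/3$.

Consecutive lateral steps are parallel, since nonparallel moves span lines at least $45^\circ$ apart. So a run of lateral steps, starting at $p$ with the move $e$, stays among the vertices $p+k\delta e$, $k\in\mathbb Z$. Put $k_0=\lceil3L/B_1\rceil$. As $|e\cdot\tau^\perp|>0.9$, (4.3) shows that the vertices with $k=\pm k_0$ have $|d|>L$. The run is therefore confined to $|k|<k_0$. This has two consequences.

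- The run cannot make more than $2k_0$ successive steps without a reversal.
- Its net displacement is $k\delta e'$, where $0\le k<k_0$ and $e'$ is one of the moves made in it. So, however long it lasts, it decreases $t$ by at most $O(h^3)$.

Suppose the first $n$ steps include $F$ forward steps and $r$ reversals. They contain at most $F+1$ lateral runs, whence
$$t_n-t_0\ge F\delta/4-O(h^3),\qquad n\le F+2k_0(F+1+r).\tag{4.8}$$

The first inequality shows that $t_n>0$. Also $t_n$ cannot pass $l$, for the preceding vertex would have been within $O(h^2)$ of $Q_R$ and the algorithm would have stopped. Thus (4.7) and (4.8) hold throughout. Each edge of $\widehat{\mathscr C}$ has length $O(h^2)$, so (4.7) gives (i). Since $t_n\le l$, (4.8) gives $F=O(h^{-2})$ and then (ii). The theorem is proved. ∎

For the variant in Remark 3.3, continue $\mathscr C$ along its end tangents. Transversality and the first part of (4.8), which uses only the steps before $n$, keep $p_n$ at least $h-O(h^2)$ from the left side. Until the algorithm stops, $p_n$ is at least $h$ from the right side. So a window leaves $\mathscr R$ only in a cap of depth $O(h^2)$ and diameter $O(h^{3/2})$. There $w=O(h)$, and the cap meets $O(h^{-1/2})$ unit squares. By (4.5) its points have total weight $o(\lambda)$, so in Lemma 2 they can be treated like the points on $\gamma$.

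### 4.3. Proof of the proposition

Take $\mathscr R=[0,1]\times[-1,1]$, $\mathscr C=[0,1]\times\{0\}$, a square lattice design and zero errors. Let
$$f(x,y)=(1+15x)\operatorname{sgn}y,\qquad K(u)=1-u^2\ \text{ on }[0,1],\qquad h=2\pi/\lfloor\nu^{1/7}\rfloor .$$
Let $\mathscr G'$ consist of the directions at angles $kh$, $k\in\mathbb Z$, and take $\rho=h^{1/2}$ and $B_1=3$. Let $\mathscr G$ be parallel to the axes and contain $\widehat Q=(h,-\frac32h^2)$, and take $\hat\theta=(1,0)$. All the conditions of the theorem hold, and $\mathscr C$ lies midway between two rows of $\mathscr G$.

Suppose the algorithm is at $\widehat Q$, with direction at angle $0$ or $h$. A candidate has a horizontal move $j\in\{0,1\}$, a height $v\in\{-\frac92,-\frac32,\frac32\}$ and an angle $kh$. If the height is $\frac32\sigma$ with $\sigma=\pm1$, and $|k|\le1$, then $A=2+O(h)$. For all other candidates $A$ exceeds 2 by a fixed amount. By Lemma 2 and (4.2), the winner is of the first kind. Such a line does not cross $\mathscr C$ in the window, and
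$$|\ell(u)|=\tfrac32+\sigma k(u-3jh)+O(h^2).$$

Replacing lattice sums by integrals changes $S$ by $O(\nu^{1/2}h)$, which is $o(\nu h^4)$ because $\nu h^6\to\infty$. First fit the levels $\pm J$, where $J=1+15h$. A point between $\ell$ and $\mathscr C$ incurs an extra squared error of $4J|f|$. Apart from a term common to all candidates and an error $O(\nu h^5)$, the sum of squares is therefore
$$4J\nu h^3\int_{-1}^1(1-u^2)(J+15hu)\,|\ell(u)|\,du=4J\nu h^3\{2J+4h\sigma k(1-j)+O(h^2)\}.$$

Now optimize the levels. On each side of $\ell$ the kernel has integral $\frac14\pi h^2+O(h^3)$. The weighted residuals integrate to $\pm4h^3+O(h^4)$ on the side containing $\mathscr C$, and to $O(h^4)$ on the other. This is because $15(x-h)$ integrates to zero against the kernel on each side of $\mathscr C$. So optimizing lowers the sum by $64\pi^{-1}\nu h^4+O(\nu h^5)$ for every one of these candidates. Hence, with a common constant,
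$$S(\ell)=\text{const}+16\nu h^4\{\sigma k(1-j)+o(1)\}.$$

The only one of these candidate moves with $j=0$ is straight up, for which $\sigma=1$. Thus the unique minimizer moves straight up and takes the angle $-h$. The mirror image of this calculation shows that the next step is straight down, back to $\widehat Q$, with angle $h$. These two steps repeat for ever. ∎
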